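# THE METHOD OF MULTIPLIERS IN OPTIMAL CONTROL UNDER A GROWTH CONDITION ON THE STATE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Hestenes' embedding of a control problem in a problem free of differential constraints is obtained without the Legendre condition, for any compact control set and any measurable optimal control. The hypothesis is that the cost, with its end and path constraints replaced by a multiplier term and a quadratic penalty, grows like the $r$th power of the $L^2$ distance between states, $r\ge2$. A fixed penalty of order $r/(r-1)$ is then exact. The method of multipliers, with short steps and with subproblems minimized near the optimal path, converges from every initial multiplier. For end constraints and $r=2$, a fixed penalty also yields a Ritz method whose error is bounded by errors of best approximation. For normal control-affine problems with independent control fields, ordinary quadratic growth suffices for this. In particular, splines of degree $k$ converge with order $k$ to piecewise smooth bang-singular solutions when the junction times are nodes and the singular controls stay off their bounds. Without the penalty the order can be at most one for every $k$.

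**1. Introduction.** We study the minimization of

$$I(a)=\Phi(x)+\int_0^1L(t,x(t),u(t))\,dt$$

over pairs $a=(x,u)$ which satisfy

$$\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U. \tag{1.1}$$

The functional $\Phi$ may take the value $+\infty$, so it carries the end conditions and any state constraints.

Hestenes [13] proposed to discard the differential equation, to minimize

$$I(a)+\int_0^1p\cdot w\,dt+\frac c2\int_0^1|w|^2dt,\qquad w=\dot x-f(t,x,u),$$

and to correct $p$ after each minimization, with $c$ held finite. The proposal rests on an embedding theorem: for some $p$ and $c$, the optimal arc should minimize the new functional. Hestenes [12] and Rupp [20] proved such theorems under the classical sufficient conditions, and Rupp deduced local convergence of the iteration. Later analyses in function space, such as [10] and [15], assume a second variation which is coercive in the $L^2$ norm of the control. These hypotheses exclude bang-bang and singular controls. Nondifferentiable penalties are exact much more generally [7].

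Coercivity also underlies the high-order error estimates for discretizations, for example [11]. When the control enters linearly, the estimates known to us for nonlinear problems are of low order and require a particular switching structure [1], [8]. Neuenhofen and Kerrigan [18], using a penalty in the manner of Balakrishnan [3], obtain convergence of the cost and the residual by letting the penalty tend to infinity. They also exhibit the ringing of collocation methods on singular arcs.

Here the embedding is derived from growth of the cost in the state. There are three main results.

(i) Suppose that the growth condition (2.2) holds with exponent $r\geq 2$. This condition concerns only solutions of (1.1). Then the problem is embedded with a differentiable penalty of order $r/(r-1)$, and the iteration converges (Theorems 3.1 and 4.1). State constraints are allowed. Neither normality nor any regularity of the optimal control is assumed.

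(ii) In two cases ordinary growth on the feasible set is necessary and sufficient. With a free terminal state and almost any fixed initial state, quadratic growth at a global minimum is equivalent to Hestenes' embedding with quadratic growth (Corollary 3.1). For normal control-affine problems with independent control fields and end constraints, the same holds when the multiplier term is replaced by a seminorm of finite rank (Corollary 3.2).

(iii) For problems with end constraints and $r=2$, either embedding gives a Ritz method with a fixed penalty whose error is bounded by errors of best approximation (Theorem 5.1). This yields estimates of arbitrarily high order for piecewise smooth bang-singular solutions, on meshes containing the junction times (Corollary 5.1).

The new step in (i) is Lemma 3.2. It shows, by exchanging pieces of two controls, that closeness of costs and states forces closeness of costates. As in [20], the subproblems are supposed to be minimized over a neighborhood of the optimal path. We do not discuss how to carry out this minimization, or the effect of quadrature.

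Throughout, $U\subset\mathbb R^m$ is compact. The functions $f$, $L$ and their first two $x$-derivatives are continuous and bounded on $[0,1]\times\mathbb R^n\times U$. For local statements, boundedness can be arranged by a cutoff. The norm and inner product of $L^2(0,1)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, also for vector and matrix functions. For a vector measure $\mu$ on $[0,1]$ we write $\langle\mu,z\rangle=\int z\cdot d\mu$.

A *path* is an absolutely continuous function $x:[0,1]\to\mathbb R^n$ with $\dot x\in L^2$. Its ends are $e(x)=(x(0),x(1))$. A *control* is a measurable function with values in $U$. An *arc* is any pair $a=(x,u)$ of a path and a control, and its *defect* is $w=\dot x-f(t,x,u)$. An arc with $w=0$ is a *trajectory*. A path or arc is *admissible* if $\Phi(x)<\infty$. We put $\Lambda(a)=\int_0^1L\,dt$.

We speak of an *endpoint problem* if $\Phi(x)=g(e(x))$ for $e(x)\in E$ and $\Phi(x)=+\infty$ otherwise, where $E\subset\mathbb R^{2n}$ is closed and $g$ is of class $C^1$. The letter $M$ denotes constants which may change from line to line. They do not depend on the arc or on the trial space under consideration.

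**2. Growth criteria.** Fix an admissible trajectory $a_0=(x_0,u_0)$ and let $I_0=I(a_0)$. A *tube* is the set of paths within a given positive distance of $x_0$ in the supremum norm. An arc lies in a tube if its path does, whatever its control may be.

Distances between paths are measured by a norm $N$ on continuous functions such that $N(z)\ge\|z\|$, and such that $N(z)\le N(z')$ whenever $|z(t)|\le|z'(t)|$ for all $t$. Such a norm is at most a multiple of the supremum norm. For endpoint problems we always take

$$N(z)^2=\|z\|^2+|e(z)|^2 .$$

With state constraints one may add further point values or use the supremum norm.

Fix $r\ge2$, let $r'=r/(r-1)$, and define

$$\mathcal D(x)=\min\{1,N(x-x_0)\}^r,\qquad \theta(s)=\tfrac14\,(s^2+s^{r'}),$$

$$J(a,p,c)=I(a)+\langle p,w\rangle+c\,\theta(\|w\|).$$

The penalty is continuously differentiable on $L^2$. For $r=2$, $J$ is Hestenes' functional.

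We use three conditions. Each is required to hold for some $\varepsilon>0$ in some tube.

(2.1) *Growth.* Every admissible trajectory in the tube satisfies

$$I(a)\ge I_0+\varepsilon N(x-x_0)^r.$$

(2.2) *Penalized growth.* There are a finite vector measure $\mu$ and a constant $A\geq0$ such that every trajectory $a=(x,u)$ and every admissible path $\zeta$ in the tube satisfy

$$\Phi(\zeta)+\Lambda(a)+\langle\mu,x-\zeta\rangle+AN(x-\zeta)^2\ge I_0+\varepsilon N(x-x_0)^r .$$

Taking $\zeta=x$ gives (2.1). If the only constraints are two fixed ends, (2.2) amounts to (2.1) for a problem with free ends, in which a linear term and a multiple of $|e(x)-e(x_0)|^2$ have been added to the cost. Quadratic growth in the state is a usual consequence of second-order sufficient conditions for regular, bang-bang and first-order singular extremals [2], [17]. The type of neighborhood varies among those results, and here it must be a tube. Singular arcs of higher order call for $r>2$; see §6.

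For a trajectory $a$, let $Y_a$ be the $n\times(n+1)$ matrix solution of

$$\dot Y=-f_x^TY-(0,L_x),\qquad Y(1)=(\mathrm{Id},0),$$

with coefficients evaluated along $a$. Write $Y_0$ for $Y_{a_0}$.

(2.3) *Growth with adjoints.* The problem is an endpoint problem, and there is a constant $K\ge0$ such that every trajectory in the tube satisfies

$$g(e(x))+\Lambda(a)+K\operatorname{dist}(e(x),E)\ge I_0+\varepsilon\,[N(x-x_0)+\|Y_a-Y_0\|]^r .$$

If $f_x$ and $L_x$ are Lipschitzian in $u$, Gronwall's inequality shows that it suffices to have this with $\int_0^1|u-u_0|\,dt$ in place of $\|Y_a-Y_0\|$.

An endpoint problem is called *affine* if $U$ is convex and

$$f=f_0(t,x)+G(t,x)u,\qquad L=L_0(t,x)+L_1(t,x)\cdot u+\ell(u).$$

Here $f_0,G,L_0,L_1$ are to be of class $C^2$, $\ell$ is convex and continuous, and the columns of $G(t,x_0(t))$ are linearly independent for each $t$. Such a problem is *normal* if $q=0$ is the only solution of $\dot q=-f_x^Tq$ along $a_0$ for which $(q(0),-q(1))$ is a limiting normal to $E$ at $e(x_0)$ and

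$$q(t)\cdot G(t,x_0(t))(u_0(t)-v)\ge0\quad\text{for all }v\in U\text{ and almost all }t.$$

**3. Embedding theorems.** Given the measure $\mu$, define

$$R(a)=\Lambda(a)-\Lambda(a_0)+\langle\mu,x-x_0\rangle,\qquad \Gamma(x)=\Phi(x)-\Phi(x_0)-\langle\mu,x-x_0\rangle .$$

Thus $I(a)-I_0=R(a)+\Gamma(x)$. The *costate* $p_a$ of a trajectory $a$ is the solution of

$$p(t)=\int_t^1(f_x^Tp-L_x)\,ds-\mu((t,1])$$

along $a$. Let $p_0$ be the costate of $a_0$.

**Theorem 3.1.** *Let (2.2) hold. There are positive constants $C,\varepsilon_0$ and a tube $\mathfrak N$ such that every admissible arc in $\mathfrak N$ satisfies*

$$J(a,p_0,C)\ge I_0+\varepsilon_0\mathcal D(x). \tag{3.1}$$

We use two lemmas, whose proofs are deferred to §7.

**Lemma 3.1.** *Let $a=(x,u)$ be an arc with defect $w$, and let $\bar a=(\bar x,u)$ be the trajectory with $\bar x(0)=x(0)$. Then $\|x-\bar x\|_\infty\le M\|w\|$, and*

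$$R(a)=R(\bar a)-\langle p_{\bar a},w\rangle+O(\|w\|^2), \tag{3.2}$$

$$\big(x(1)-\bar x(1),\ \Lambda(a)-\Lambda(\bar a)\big)=\int_0^1Y_{\bar a}^Tw\,dt+O(\|w\|^2). \tag{3.3}$$

**Lemma 3.2.** *Suppose that $R(a)\ge-AN(x-x_0)^2$ for all trajectories in some tube. Then every trajectory in a smaller tube satisfies, for all $t$,*

$$|p_a(t)-p_0(t)|^2\le M\big[R(a)_++N(x-x_0)^2+|x(t)-x_0(t)|^2\big].$$

To prove the theorem, rewrite (2.2) as

$$R(a)+\Gamma(\zeta)+AN(x-\zeta)^2\ge\varepsilon N(x-x_0)^r. \tag{3.4}$$

The choice $\zeta=x_0$ gives the hypothesis of Lemma 3.2. The choice $a=a_0$ gives

$$\Gamma(\zeta)\ge-AN(\zeta-x_0)^2. \tag{3.5}$$

Let $\mathfrak N$ have half the radius of the smaller tube in Lemma 3.2, and let $a$ be an admissible arc in $\mathfrak N$. By Lemma 3.1 there is $\gamma\in(0,1)$ such that $\bar a$ lies in that smaller tube whenever $\|w\|\le\gamma$.

Suppose first that $\|w\|\le\gamma$. Put

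$$\nu=N(\bar x-x_0),\qquad S=R(\bar a)+\Gamma(x)+AN(\bar x-x)^2 .$$

Then $S\ge\varepsilon\nu^r$ by (3.4). Since $N(\bar x-x)\le M\|w\|$, (3.5) gives

$$R(\bar a)\le S+M(\nu^2+\|w\|^2).$$

We integrate the estimate of Lemma 3.2 and use $\|\bar x-x_0\|\le\nu$, obtaining

$$\|p_{\bar a}-p_0\|\le M(S^{1/2}+\nu+\|w\|).$$

Now (3.2), the bound $\nu\le(S/\varepsilon)^{1/r}$ and Young's inequality give

$$\begin{aligned}
I(a)-I_0+\langle p_0,w\rangle&\ge S-\|p_{\bar a}-p_0\|\,\|w\|-M\|w\|^2\\
&\ge S-M(S^{1/2}+S^{1/r})\|w\|-M\|w\|^2\\
&\ge\tfrac12S-M\theta(\|w\|).
\end{aligned}$$

Moreover $\mathcal D(x)\le(\nu+M\|w\|)^r\le M(S+\|w\|^2)$. Hence (3.1) holds in this case for suitable $\varepsilon_0$ and $C$.

Suppose next that $\|w\|>\gamma$. On $\mathfrak N$ the functional $R$ is bounded, and $\Gamma$ is bounded below by (3.5). Therefore

$$I(a)-I_0+\langle p_0,w\rangle-\varepsilon_0\mathcal D(x)\ge-M(1+\|w\|).$$

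The right side is at least $-C\theta(\|w\|)$ once $C$ is large. The theorem follows.

**Corollary 3.1.** *Let $r=2$. Let the initial state be fixed at $y$, and let the terminal state be free with cost $g(x(1))$, where $g$ is of class $C^2$. For almost every $y$, the following is true of every global minimizer $a_0$: inequality (3.1) holds for some $p_0,C,\varepsilon_0,\mathfrak N$ if and only if (2.1) holds. In that case (2.2) holds as well.*

Necessity is seen by restricting (3.1) to trajectories. For sufficiency, let $V(y)$ be the optimal value. It is an infimum of functions whose second derivatives are locally uniformly bounded, so it is locally semiconcave. By Alexandrov's theorem, for almost every $y$ there are $\pi$ and $A$ such that

$$V(y+h)\ge V(y)+\pi\cdot h-A|h|^2,\qquad |h|\le1 .$$

Given a control $u$, let $x^h$ be the corresponding solution of (1.1) issuing from $y+h$. The function

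$$\psi(h)=g(x^h(1))+\Lambda(x^h,u)-I_0-\pi\cdot h+A|h|^2$$

is nonnegative for $|h|\le1$, and its second derivatives are bounded independently of $u$. Thus for $|h|\le\frac12$,

$$\psi(0)\le2\psi(h)-\psi(2h)+M|h|^2\le2\psi(h)+M|h|^2 .$$

If $x=x^h$ lies in a small tube, then (2.1) applies to $(x^0,u)$. It gives $\psi(0)\ge\frac\varepsilon2N(x-x_0)^2-M|h|^2$. Consequently

$$g(x(1))+\Lambda(x,u)-\pi\cdot h+M|h|^2\ge I_0+\tfrac\varepsilon4N(x-x_0)^2 .$$

For an admissible $\zeta$ in the tube we have $h=x(0)-\zeta(0)$. With $k=x(1)-\zeta(1)$, Taylor's formula gives

$$g(\zeta(1))+\nabla g(x_0(1))\cdot k\ge g(x(1))-\tfrac\varepsilon8|x(1)-x_0(1)|^2-M|k|^2 .$$

The last two inequalities yield (2.2) for the measure with mass $-\pi$ at $0$ and mass $\nabla g(x_0(1))$ at $1$. Theorem 3.1 completes the argument.

For general end conditions we obtain a second embedding, in which the linear term is replaced by a seminorm of rank at most $n+1$.

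**Theorem 3.2.** *Let an endpoint problem satisfy (2.2) or (2.3). There are positive constants $K_0,C,\varepsilon_0$ and a tube $\mathfrak N$ such that every admissible arc in $\mathfrak N$ satisfies*

$$I(a)+K_0\Big|\int_0^1Y_0^Tw\,dt\Big|+C\theta(\|w\|)\ge I_0+\varepsilon_0\mathcal D(x). \tag{3.6}$$

Under (2.2), apply (3.5) to paths with the same ends as $x_0$. This shows that $\mu$ vanishes on $(0,1)$. Hence $p_0$ is almost everywhere a linear combination of the columns of $Y_0$, and (3.6) follows from (3.1).

Under (2.3), take a tube of half the given radius. Large defects are treated as in Theorem 3.1. For small defects $\bar a$ lies in the given tube. Put $\nu=N(\bar x-x_0)+\|Y_{\bar a}-Y_0\|$. By (3.3),

$$|e(\bar x)-e(x)|+|\Lambda(\bar a)-\Lambda(a)|\le2\Big|\int_0^1Y_0^Tw\,dt\Big|+2\nu\|w\|+M\|w\|^2 .$$

Since $e(x)\in E$ and $g$ is locally Lipschitzian, (2.3) applied to $\bar a$ gives

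$$I(a)+K_0\Big|\int_0^1Y_0^Tw\,dt\Big|\ge I_0+\varepsilon\nu^r-M\nu\|w\|-M\|w\|^2 .$$

Young's inequality and the bound $\mathcal D(x)\le M(\nu^r+\|w\|^2)$ now give (3.6).

**Corollary 3.2.** *For a normal affine problem, (2.1) implies (2.3). Hence (3.6) holds for some constants and some tube if and only if (2.1) holds.*

By Lemma 7.1 below, $\|Y_a-Y_0\|\le MN(x-x_0)$. Set

$$W(a)=g(e(x))+\Lambda(a)-\tfrac\varepsilon2N(x-x_0)^r.$$

It remains to find $K$ such that $W(a)+K\operatorname{dist}(e(x),E)\ge I_0$ for all trajectories in a closed tube where (2.1) holds. This is the familiar passage from normality to calmness [6], and we give the details.

The trajectories in the tube form a compact set under uniform convergence of paths and weak convergence of controls. On this set $W$ is lower semicontinuous. If no $K$ works, then for each integer $j\geq1$ a minimizer $a_j$ of $W+j\operatorname{dist}(e,E)$ has value less than $I_0$. By (2.1), $e(x_j)\notin E$. Every limit point of $(a_j)$ is admissible and has $W\le I_0$, so its path is $x_0$. By the rank condition its control is $u_0$. Thus $x_j\to x_0$ uniformly and $u_j\to u_0$ weakly.

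Let $k_j$ be a point of $E$ nearest to $e(x_j)$, and let $n_j$ be the unit vector along $e(x_j)-k_j$. For large $j$, the trajectory $a_j$ is a strong local minimizer, with free ends, of $W+j|e-k_j|$. Apply the maximum principle, regarding the integral in $N^2$ as an extra state, and divide the multiplier by $j$. We obtain $q_j$ such that, along $a_j$,

$$\dot q_j=-f_x^Tq_j+O(1/j),\qquad (q_j(0),-q_j(1))=n_j+O(1/j),$$

$$q_j\cdot G(t,x_j)(u_j-v)\ge-M/j\qquad(v\in U).$$

A subsequence of $(q_j)$ converges uniformly. The relations are affine in $u_j$ and pass to the limit. The limit is nonzero, contrary to normality. The corollary is established.

**Corollary 3.3.** *Suppose that $\Phi$ is bounded below. Suppose also that $x_j\to x_0$ uniformly for every sequence of admissible arcs with $\|w_j\|\to0$ and $\limsup I(a_j)\le I_0$. If (3.1) or (3.6) holds in a tube, then it holds for all admissible arcs, with other constants $C$ and $\varepsilon_0$.*

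Indeed, there is $\gamma>0$ such that an admissible arc outside the tube has $\|w\|\ge\gamma$ or $I(a)\ge I_0+\gamma$. In either case the left side of the inequality is at least $I_0+\gamma/2$ when $C$ is large. Since $\mathcal D\le1$, the assertion follows.

From now on $\mathfrak N$ denotes the tube or, when this corollary applies, the set of all paths.

**4. The algorithm.** Assume (3.1). Let $\mathfrak A$ be any nonempty class of admissible arcs in $\mathfrak N$, and let $\mathfrak P$ be a nonempty closed convex subset of $L^2$. Fix a step $\xi>0$ and a penalty $c\ge C+2+2\xi$. Put

$$m(p)=\inf_{a\in\mathfrak A}J(a,p,c)-I_0 ,$$

which is finite by (3.1). Starting from any $p_1\in\mathfrak P$, choose $a_q\in\mathfrak A$ and $p_{q+1}$ so that

$$J(a_q,p_q,c)\le I_0+m(p_q)+\eta_q,\qquad p_{q+1}=\operatorname{proj}_{\mathfrak P}(p_q+\xi w_q). \tag{4.1}$$

The numbers $\eta_q\ge0$ are tolerances. The use of a step shorter than the penalty is taken from Rupp, and (4.2) below is modeled on his Lemma 4.1 in [20].

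**Theorem 4.1.** *For every $\hat p\in\mathfrak P$ and $q\geq1$,*

$$\|p_{q+1}-\hat p\|^2+2\xi\big[\varepsilon_0\mathcal D(x_q)+\theta(\|w_q\|)\big]\le\|p_q-\hat p\|^2+2\xi\big[m(p_q)+\|\hat p-p_0\|^2+\eta_q\big]. \tag{4.2}$$

*If $a_0\in\mathfrak A$, $p_0\in\mathfrak P$ and $\sum\eta_q<\infty$, then*

$$\sum_{q=1}^\infty\big[\varepsilon_0\mathcal D(x_q)+\theta(\|w_q\|)\big]\le\frac{\|p_1-p_0\|^2}{2\xi}+\sum_{q=1}^\infty\eta_q .$$

*In that case $x_q\to x_0$ uniformly, $\|w_q\|\to0$ and $I(a_q)\to I_0$.*

Write $\theta_q=\theta(\|w_q\|)$, so that $\|w_q\|^2\le4\theta_q$. Subtracting (3.1) from the first relation in (4.1) gives

$$\langle p_q-p_0,w_q\rangle\le m(p_q)+\eta_q-\varepsilon_0\mathcal D(x_q)-(c-C)\theta_q .$$

Also $\langle p_0-\hat p,w_q\rangle\le\|\hat p-p_0\|^2+\theta_q$. Since projection does not increase distances,

$$\|p_{q+1}-\hat p\|^2\le\|p_q-\hat p\|^2+2\xi\langle p_q-\hat p,w_q\rangle+4\xi^2\theta_q .$$

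These three inequalities and the choice of $c$ give (4.2).

If $a_0\in\mathfrak A$, then $m\le0$. We take $\hat p=p_0$ and sum. This proves the series estimate and shows that $(p_q)$ is bounded. The paths converge in $L^2$ and their derivatives are bounded in $L^2$, so they converge uniformly. Finally, (4.1) gives $\limsup I(a_q)\le I_0$, and (3.1) gives $\liminf I(a_q)\ge I_0$. The proof is complete.

**5. Convergence estimates.** In this section the problem is an endpoint problem, and the arcs are restricted to a trial class.

Let $P$ be a closed subspace of $L^2(0,1)$ containing the constants. Let $\Pi$ be the orthogonal projection onto $P$, applied componentwise, and put

$$d(v)=\|v-\Pi v\|,\qquad \kappa(P)=\sup\{d(v):\|\dot v\|\le1\}.$$

If $P$ contains the step functions on a mesh of largest step $h$, then $\kappa(P)\le h$. Let $\mathcal U$ be any set of controls. The trial class $\mathfrak A$ consists of the admissible arcs in $\mathfrak N$ with $\dot x\in P$ and $u\in\mathcal U$. Let $\mathfrak P=\{p\in P:\|p\|\le\rho\}$. The Ritz problem is to minimize over $\mathfrak A$ the functional

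$$F(a)=\max_{p\in\mathfrak P}J(a,p,c)=I(a)+\rho\|\Pi w\|+c\,\theta(\|w\|). \tag{5.1}$$

The term in $\rho$ stands for the Galerkin equations $\Pi w=0$, and avoids the need for them to be solvable under the end conditions. The term in $c$ controls the rest of the defect. Augmentation is used for a similar purpose in linear mixed methods [4].

For a trajectory $b=(\tilde x,\tilde u)$, define

$$\sigma(b)=|e(\tilde x)-e(x_0)|+(\Lambda(b)-\Lambda(a_0))_+,\qquad \delta(b)=d(\dot{\tilde x})+d(Y_b).$$

**Theorem 5.1.** *Let (3.6) hold, and fix $\rho\ge K_0\|Y_0\|+1$ and $c\ge C+2$. There are positive constants $\kappa_0$ and $M$, independent of $P$ and $\mathcal U$, with the following property. Suppose that $\kappa(P)\le\kappa_0$, and that $b$ is a trajectory with $\tilde u\in\mathcal U$ and $\|\tilde x-x_0\|_\infty+\sigma(b)+\delta(b)\le\kappa_0$. If $a\in\mathfrak A$ minimizes $F$ to within $\eta$, then*

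$$\mathcal D(x)+\theta(\|w\|)+|I(a)-I_0|\le M\big[d(Y_0)^2+\sigma(b)+\delta(b)^{r'}+\eta\big]. \tag{5.2}$$

If the controls are left unrestricted, we may take $b=a_0$. For $r=2$, $\eta=0$ and small $\delta(a_0)$, the theorem then gives

$$N(x-x_0)+\|w\|\le M\big[d(\dot x_0)+d(Y_0)\big].$$

The proof uses a comparison arc, which is constructed in §7.

**Lemma 5.1.** *Let $\kappa(P)$ be sufficiently small. Let $b$ be a trajectory, let $\varphi\in P$, and put $\beta=d(\dot{\tilde x})+\|\varphi\|$. There is a path $x$ with $x(0)=\tilde x(0)$, $\dot x\in P$ and $\|x-\tilde x\|_\infty\le M\beta$, such that the defect of $(x,\tilde u)$ has the form*

$$\varphi+v+O(\beta^2),\qquad \Pi v=0,\quad\|v\|\le M\beta .$$

*The remainder is bounded uniformly in $t$.*

We first bound $F$ from below. For any $w$,

$$K_0\Big|\int_0^1Y_0^Tw\,dt\Big|\le K_0\|Y_0\|\,\|\Pi w\|+K_0d(Y_0)\|w\|,$$

and the last term is at most $K_0^2d(Y_0)^2+\theta(\|w\|)$. Thus (3.6) gives

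$$F(a)\ge I_0+\varepsilon_0\mathcal D(x)+\theta(\|w\|)+\|\Pi w\|-K_0^2d(Y_0)^2. \tag{5.3}$$

For the upper bound, write $\sigma=\sigma(b)$ and $\delta=\delta(b)$. Let $\check x$ be the path given by Lemma 5.1 with $\varphi=0$. Since $\Pi v=0$,

$$\Big|\int_0^1Y_b^Tv\,dt\Big|\le d(Y_b)\|v\|\le M\delta^2 .$$

By (3.3), the terminal state and the integral $\Lambda$ of $(\check x,\tilde u)$ differ from those of $b$ by at most $M\delta^2$. This is the usual nodal superconvergence of Galerkin methods [14].

Add to $\check x$ the affine function of $t$ which makes its ends equal to $e(x_0)$. This function has size at most $M(\sigma+\delta^2)$. If $\kappa_0$ is small, the resulting arc $\hat a$ belongs to $\mathfrak A$, and

$$I(\hat a)\le I_0+M(\sigma+\delta^2),\qquad\|\Pi\hat w\|\le M(\sigma+\delta^2),\qquad\|\hat w\|\le M(\sigma+\delta).$$

Therefore

$$\inf_{\mathfrak A}F\le I_0+M(\sigma+\delta^{r'}). \tag{5.4}$$

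Together, (5.3) and (5.4) bound $\mathcal D(x)$, $\theta(\|w\|)$, $\|\Pi w\|$ and $|F(a)-I_0|$ by the right side of (5.2). The bound for $|I(a)-I_0|$ then follows from (5.1), which finishes the proof.

**Corollary 5.1.** *In Theorem 5.1 let $r=2$. Let $P$ consist of the piecewise polynomials of degree less than $k$ on a mesh of largest step $h$, so that the trial paths are continuous splines of degree $k$. Let $\mathcal U$ consist of the controls with components in $P$, and let $\eta\le h^{2k}$. For small $h$ the following hold.*

(a) *If the problem is affine and $u_0$ has bounded variation, then $N(x-x_0)+\|w\|\le Mh$ on any mesh.*

(b) *Let $f$ and $L$ be of class $C^{k+1}$, and let $U$ be a box. Suppose that $[0,1]$ is divided into finitely many fixed intervals whose ends are nodes. Suppose that on the closure of each, $u_0$ extends to a $C^k$ function whose components are constant or lie strictly between their bounds. Then*

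$$N(x-x_0)+\|w\|\le Mh^k,\qquad|I(a)-I_0|\le Mh^{2k}.$$

*If in addition the problem is affine and the meshes are quasi-uniform, then $\|u-u_0\|\le Mh^{k-1}$.*

*For a normal affine problem, the hypothesis (3.6) may be replaced by (2.1).*

In both cases $b$ is taken to start at $x_0(0)$, and we write $z=\tilde x-x_0$.

For (a), let $\tilde u$ be the mean of $u_0$ on each cell, and put $Q(t)=\int_0^t(\tilde u-u_0)\,ds$. Then $Q$ vanishes at the nodes, $\|Q\|_\infty\le Mh$ and $\int_0^1|Q|\,dt\le Mh^2$. The function $D=z-G(t,\tilde x)Q$ satisfies $D(0)=0$ and $|\dot D|\le M(|D|+|Q|)$. Hence $\|D\|_\infty\le Mh^2$, so that

$$\|z\|_\infty\le Mh,\qquad |z(1)|+\int_0^1|z|\,dt\le Mh^2.$$

Integration by parts in the term $L_1\cdot\dot Q$, and Jensen's inequality for $\ell$, give $\Lambda(b)\le\Lambda(a_0)+Mh^2$. Thus $\sigma(b)\le Mh^2$. The functions $\dot{\tilde x}$, $Y_b$ and $Y_0$ are uniformly Lipschitzian on the cells, so $\delta(b)+d(Y_0)\le Mh$. Now (5.2) applies.

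For (b), let $\tilde u=\Pi u_0$. Then $\|\tilde u-u_0\|_\infty+\|z\|_\infty\le Mh^k$, and $\tilde u$ takes its values in $U$ for small $h$. The derivatives of $\tilde u$ up to order $k$ are uniformly bounded on the cells. Hence so are those of $\dot{\tilde x}$ and $Y_b$, and $\delta(b)+d(Y_0)\le Mh^k$.

The arc $(\tilde x,u_0)$ has defect $f_u(\tilde u-u_0)+O(h^{2k})$, and

$$\Lambda(b)-\Lambda(\tilde x,u_0)=\langle L_u,\tilde u-u_0\rangle+O(h^{2k}),$$

where $f_u$ and $L_u$ are evaluated along $a_0$. The function $\tilde u-u_0$ is orthogonal to $P$, while $d(Y_0^Tf_u)+d(L_u)\le Mh^k$. It follows from (3.3) that $\sigma(b)\le Mh^{2k}$, and (5.2) gives the first two estimates.

On quasi-uniform meshes, apply the inverse inequality to the difference between $x$ and an interpolant of $x_0$. This gives $\|\dot x-\dot x_0\|\le Mh^{k-1}$. In the affine case,

$$G(t,x_0)(u-u_0)=\dot x-\dot x_0-w+O(|x-x_0|),$$

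and the rank condition gives the estimate for $u$. The final assertion is Corollary 3.2.

When (2.2) holds, the iteration (4.1) can be run on the trial class. Take $\rho\geq\|p_0\|$ and $\hat p=\Pi p_0$, and note that $m(p)\le\inf_{\mathfrak A} F-I_0$ on $\mathfrak P$. By (4.2) and (5.4), if $\eta_q\le\eta$, the mean of $\mathcal D(x_q)+\theta(\|w_q\|)$ over the first $j$ steps is at most $M/j$ plus the right side of (5.2). With a free terminal state, the discretization error is reached at a geometric rate.

**Theorem 5.2.** *Let the end conditions and the terminal cost be as in Corollary 3.1, and let (2.2) hold with $r=2$. Suppose that $u_0\in\mathcal U$, $\rho\ge\|p_0\|$ and $\eta_q\le\eta$. There are constants $M$ and $\lambda\in(0,1)$, independent of $P$, such that the iterates (4.1) satisfy*

$$\mathcal D(x_q)+\|w_q\|^2+\|p_q-p_0\|^2\le M\big[\lambda^q+\delta(a_0)^2+\eta\big]$$

*whenever $\kappa(P)$ and $\delta(a_0)$ are small.*

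Write $\delta=\delta(a_0)$ and $\hat p=\Pi p_0$. As $p_0$ is a combination of the columns of $Y_0$, we have $\|\hat p-p_0\|\le M\delta$. Given $p\in\mathfrak P$, put $\pi=p-\hat p$, so that $\|\pi\|\le2\rho$. Apply Lemma 5.1 with $b=a_0$ and $\varphi=-s\pi$. For small $s>0$ and small $\delta$, the resulting arc $a=(x,u_0)$ lies in $\mathfrak A$, and $\|w\|\le M(\delta+s\|\pi\|)$.

By (3.5), the derivative of $\Gamma$ at $x_0$ vanishes on variations which keep $x(0)$ fixed. Thus $\Gamma(x)\le M\|w\|^2$, and (3.2) gives $J(a,p_0,c)\le I_0+M\|w\|^2$. Since $\pi$ is orthogonal to $v$,

$$m(p)\le M\|w\|^2+\langle\hat p-p_0,w\rangle+\langle\pi,w\rangle\le-s\|\pi\|^2+M(\delta^2+s^2\|\pi\|^2).$$

Fix $s$ so small that also $Ms\le\frac12$ and $\xi s<1$. The right side of (4.2) is then at most $(1-\xi s)\|p_q-\hat p\|^2+M(\delta^2+\eta)$. Iteration proves the assertion with $\lambda=1-\xi s$.

**6. Examples.** In all three examples $U=[-1,1]$.

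*The conjugate exponent is needed.* Let

$$\dot y=z,\qquad\dot z=u,\qquad L=y^2+zu,$$

with both ends fixed. On trajectories $zu$ is an exact derivative, so this is Fuller's problem, whose solutions may switch infinitely often [21].

Let $a_0$ satisfy the maximum principle in normal form, and write $\Delta e=e(x)-e(x_0)$. Since the dynamics are linear, the maximum condition gives

$$R(a)\ge\|y-y_0\|^2-M|\Delta e|^2$$

for all trajectories, with a suitable $\mu$ supported at the ends. Integration by parts gives

$$\|z-z_0\|^2\le|\Delta e|^2+2\|y-y_0\|.$$

Hence (2.2) holds with $r=4$, and Theorem 3.1 applies with $r'=4/3$.

Now let both ends be zero, so that $a_0=0$. Choose a smooth nonconstant function $\chi$ of period $1$ with $\chi(0)=\chi'(0)=0$ and $|\chi''|\le\frac12$. For $s=1/j$, with $j$ a large integer, put

$$y=s^2\chi(t/s),\qquad z=\dot y,\qquad u=\dot z-Ks^2z .$$

For a suitable constant $K$, these arcs have

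$$I=s^4(\|\chi\|^2-K\|\chi'\|^2)=-s^4,\qquad \|w\|=K\|\chi'\|s^3.$$

Changing the sign of the arc preserves $I$ and reverses $w$, so we may arrange that $\langle p,w\rangle\le0$ for any given $p$. Thus no multiplier embeds the problem with a penalty which is $o(\|w\|^{4/3})$. In particular the quadratic penalty fails.

*Growth alone does not always suffice.* Let $\dot x=0$, $L=xu$, $x(0)=0$, with $x(1)$ free. Condition (2.1) is trivially true. For any defect $w$, the choice $u=-\operatorname{sign}x$ gives

$$I=-\int_0^1\Big|\int_0^tw\,ds\Big|\,dt .$$

This is even and homogeneous of degree one in $w$, and it is negative for $w\neq0$. So (3.1) fails, and (3.6) fails for small $w$ orthogonal to the columns of $Y_0$. The exceptional initial states in Corollary 3.1 and the rank condition in Corollary 3.2 therefore cannot be omitted.

*The penalty is needed in the Ritz method.* Let

$$\dot y=u,\qquad\dot z=y,\qquad L=-y^2-2uz,\qquad y(0)=z(0)=y(1)=0 .$$

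On admissible trajectories $I=\|y\|^2$. The problem is affine and normal, and the singular arc $a_0=0$ satisfies (2.1) with $r=2$. Use the spaces of Corollary 5.1 on a uniform mesh, with $k\ge2$. Since $Y_0$ is affine in $t$, we have $\delta(a_0)=0$. By Theorem 5.1, the Ritz solution is exact for small $h$.

Now set $c=0$, and take a tube of radius at most $\rho/2$. On the trial class, integration by parts gives

$$I=\|\Pi y\|^2-d(y)^2+2\langle z,\Pi w_1\rangle+2\langle y,\Pi w_2\rangle .$$

Hence $F\ge-d(y)^2$. On each interior cell, let $y$ be $\pm\alpha h$ times the rescaled Legendre polynomial of degree $k$, with signs chosen for continuity. On the first and last cells, let $y$ be affine and satisfy the end conditions. Take $u=\dot y$ and $\dot z=\Pi y$.

For a small fixed $\alpha>0$ this arc is in the trial class and has $\Pi w=0$ and

$$F\le-\frac{\alpha^2h^2}{2k+1}+O(h^3).$$

Every minimizer therefore has $d(y)\ge\alpha_1h$ for small $h$, where $\alpha_1>0$ is independent of $h$. Since $d(y)\le\|y\|$ and $d(y)\le h\|\dot y\|$,

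$$\|y\|\ge\alpha_1h,\qquad\|\dot y\|\ge\alpha_1 .$$

The same argument applies if $\Pi w=0$ is imposed as a constraint, and then $u=\dot y$. Thus, whatever the degree, the plain Galerkin method is at best of first order here, and its controls do not converge in $L^2$.

**7. Auxiliary lemmas.** We now supply the proofs which were postponed.

We begin with Lemma 3.1. Put $z=x-\bar x$. Gronwall's inequality gives $\|z\|_\infty\le M\|w\|$. With derivatives evaluated along $\bar a$,

$$\dot z=f_xz+w+O(\|w\|^2),\qquad\Lambda(a)-\Lambda(\bar a)=\langle L_x,z\rangle+O(\|w\|^2).$$

Let $Z(s,t)$ be the transition matrix of $\dot z=f_xz$. Then $z(s)=\int_0^sZ(s,t)w(t)\,dt+O(\|w\|^2)$. Moreover

$$p_{\bar a}(t)=-\int_t^1Z(s,t)^TL_x\,ds-\int_{(t,1]}Z(s,t)^Td\mu(s), \tag{7.1}$$

$$Y_{\bar a}(t)=\Big(Z(1,t)^T,\ \int_t^1Z(s,t)^TL_x\,ds\Big).$$

Fubini's theorem now gives (3.2) and (3.3).

We turn to Lemma 3.2. The exchange used below is in the spirit of Mather's crossing argument [16], although no convexity is available here. Related quadratic bounds for value functions along optimal trajectories appear in [5].

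Fix $t$ and a trajectory $a=(x,u)$, and write $u_1=u$. For $i=0,1$ and $y\in\mathbb R^n$, let $X_i(\cdot,y)$ be the solution of (1.1) with control $u_i$ which passes through $y$ at time $t$. Define

$$B_i(y)=\int_0^tL(s,X_i,u_i)\,ds+\int_{[0,t]}X_i\cdot d\mu,$$

$$F_i(y)=\int_t^1L(s,X_i,u_i)\,ds+\int_{(t,1]}X_i\cdot d\mu .$$

The first and second derivatives of these functions are bounded independently of $t$ and $u$. By (7.1),

$$\nabla F_0(x_0(t))=-p_0(t),\qquad\nabla F_1(x(t))=-p_a(t).$$

Put

$$R_{ij}(y)=B_i(y)+F_j(y)-\Lambda(a_0)-\langle\mu,x_0\rangle .$$

This is the value of $R$ on the trajectory through $(t,y)$ which uses $u_i$ before $t$ and $u_j$ after $t$. We have the exchange identity

$$R_{01}+R_{10}=R_{00}+R_{11}. \tag{7.2}$$

Let $\Delta=|x(t)-x_0(t)|$ and $\nu=N(x-x_0)$. Each of the four trajectories through $x(t)+k$ differs from $x_0$ at time $s$ by at most

$$|x(s)-x_0(s)|+M(\Delta+|k|).$$

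If $a$ lies in a small tube and $|k|\le k_0$, with $k_0$ a small constant, all four lie in the given tube. The hypothesis and the monotonicity of $N$ then give

$$R_{ij}(x(t)+k)\ge-M(\nu^2+\Delta^2+|k|^2). \tag{7.3}$$

In the same way $R_{00}(x_0(t)+k)\ge-M|k|^2$, and $R_{00}(x_0(t))=0$. So $\nabla R_{00}(x_0(t))=0$. It follows that

$$\nabla B_0(x_0(t))=p_0(t),\qquad R_{00}(x(t))\le M\Delta^2 .$$

Since $R_{11}(x(t))=R(a)$, the identity (7.2) and the bound (7.3) for $R_{10}$ give

$$R_{01}(x(t))\le R(a)+M(\nu^2+\Delta^2). \tag{7.4}$$

Let $\omega=\nabla R_{01}(x(t))$. Then $|\omega|\le M$ and

$$\omega=p_0(t)-p_a(t)+O(\Delta).$$

Taylor's formula, (7.3) for $R_{01}$, and (7.4) yield

$$-\omega\cdot k\le R(a)+M(\nu^2+\Delta^2+|k|^2),\qquad|k|\le k_0 .$$

Take $k=-\tau\omega$, where the constant $\tau>0$ is so small that $|k|\le k_0$ and $M\tau\le\frac12$. We obtain

$$\tfrac12\tau|\omega|^2\le R(a)+M(\nu^2+\Delta^2),$$

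and Lemma 3.2 follows.

The next lemma is a form of Goh's transformation [9].

**Lemma 7.1.** *In an affine problem, every trajectory in a tube satisfies $\|Y_a-Y_0\|\le MN(x-x_0)$.*

Put $z=x-x_0$. The matrix $G(t,x_0(t))$ has a Lipschitzian left inverse $G^+(t)$, and $u-u_0=G^+\dot z+O(|z|)$. Since $f_x$ and $L_x$ are affine in $u$,

$$\frac d{dt}(Y_a-Y_0)=-f_x(t,x,u)^T(Y_a-Y_0)+\mathcal B(t)\dot z+O(|z|).$$

Here $\mathcal B(t)$ is a linear map formed from $G^+$, $Y_0$ and the $x$-derivatives of $G$ and $L_1$ along $x_0$. It is therefore Lipschitzian in $t$. The function $D=Y_a-Y_0-\mathcal Bz$ satisfies

$$|\dot D|\le M(|D|+|z|),\qquad |D(1)|\le M|z(1)|.$$

By Gronwall's inequality $\|D\|_\infty\le MN(z)$, which gives the assertion.

It remains to prove Lemma 5.1. With $f_x$ evaluated along $b$, we seek $x=\tilde x+z$, where

$$\dot z=\Pi(\dot{\tilde x}+f_xz)+\varphi-\dot{\tilde x},\qquad z(0)=0. \tag{7.5}$$

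Let $T$ denote integration from $0$. In $L^2$, equation (7.5) reads

$$\big[1-Tf_x+T(1-\Pi)f_x\big]z=T\big[\varphi-(1-\Pi)\dot{\tilde x}\big].$$

The Volterra operator $1-Tf_x$ has an inverse of norm at most $M$, and

$$\|T(1-\Pi)\|=\|(1-\Pi)T^*\|\le\kappa(P).$$

For small $\kappa(P)$ there is therefore a solution with $\|z\|\le M\beta$. By (7.5), $\dot x\in P$ and $\|z\|_\infty\le\|\dot z\|\le M\beta$. The defect of $(x,\tilde u)$ is

$$\dot z-f_xz+O(\beta^2)=\varphi+v+O(\beta^2),\qquad v=-(1-\Pi)(\dot{\tilde x}+f_xz).$$

Clearly $\Pi v=0$ and $\|v\|\le M\beta$, as required.
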